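# Distributed recursive estimation under contaminated communication: breakdown point and minimax error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider agents that take scalar linear observations of a parameter $\theta^*\in\mathbb R^M$ and exchange their estimates over a connected undirected network. Each message is replaced, with probability $\varepsilon$, by an arbitrary outlier. For the consensus+innovations estimator with a bounded saturating nonlinearity common to all links, we determine the breakdown point exactly, through an isoperimetric constant. We then optimize over all networks, observation vectors, and bounded odd nonlinearities whose values span $\mathbb R^M$. For $M\ge2$ the breakdown point never exceeds $1/\sqrt{2M}$, and this is asymptotically sharp. For monotone component-wise nonlinearities, the optimum is $(1+o(1))/\sqrt{\pi M}$. Finally, we allow arbitrary estimators in which the transmitted message is the current estimate. For spherically symmetric unimodal nominal noise, adaptive outliers and $0<\varepsilon<1/2$, the best almost sure bound on the asymptotic error lies between $(1-2^{-D})B(\varepsilon)$ and $B(\varepsilon)$. Here $B$ is Huber's minimax bias and $D$ is the observability radius of the network. For $M=1$, the lower bound is exact.

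*Keywords:* distributed estimation; consensus+innovations; outliers; breakdown point; minimax bias.

## 1 Introduction

We study a network in which agents repeatedly observe an unknown vector and send their current estimates to their neighbors over noisy links. Jakovetic, Vukovic, Bajovic, Sahu and Kar [10] showed that a bounded nonlinearity in the consensus update makes the consensus+innovations estimator of [12] strongly consistent and asymptotically normal under heavy-tailed or outlier-contaminated link noise. Their theorems require the noise distribution, outliers included, to be symmetric.

In this paper, we ask how much of this robustness survives when the outliers are arbitrary, and how much a better design could recover. We adopt Huber's model [9], in which a fraction $\varepsilon$ of the messages is arbitrary and the rest carry symmetric, possibly heavy-tailed, noise. We obtain three results.

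First, for every connected network and every bounded nonlinearity of [10], the breakdown point equals $\chi/(1+\chi)$. The constant $\chi$ depends only on the graph and the observation vectors. In particular, tuning the gains or the clipping level has no effect on it.

Second, no choice of nonlinearity avoids a loss with the dimension. For any bounded odd map with spanning range, used on all links, the breakdown point is at most $1/\sqrt{2M}$ when $M\ge2$, however many agents and links there are. We construct networks that attain this value asymptotically. Within the component-wise class of [10], the sharp asymptotic value is $1/\sqrt{\pi M}$.

Third, we allow unlimited memory and computation, and require only that agents transmit their estimates. Every $\varepsilon<1/2$ can then be tolerated. However, if the nominal noise has a density and some agent depends on its neighbors, adaptive outliers rule out strong consistency. For a scalar parameter and unimodal noise, the minimax error is exactly $(1-2^{-D})B(\varepsilon)$, where $D$ is the largest distance to an observing agent. It thus stays below the bias of a single median, however many hops are needed. For vector parameters and spherical unimodal noise, we determine it within the factor $1-2^{-D}$.

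We next place these results in the literature. The subsequent works [18, 1] add a nonlinearity to the innovation and allow correlated noises, but retain symmetry. Our upper bounds on the breakdown point cover their estimator too. Reference [3] treats attacks on the measurements rather than on the links. Reference [2] analyzes sign-based consensus through the total variation on a graph, which also underlies $\chi$. Reference [6] bounds the tolerable weight of Byzantine neighbors in gossip averaging by the algebraic connectivity. Its converse concerns a worst-case graph, whereas our formula holds for each graph.

There are also precedents in centralized statistics and in geometry. Huber [9] proved that the median has minimax bias $B(\varepsilon)$. Ratios of $\ell_1$ norms govern the breakdown of least absolute deviations regression [8]. Generalized M-estimators lose robustness with the dimension when the regressors are contaminated [15]; here, regressors and observations are clean. Our sharp constants use tools familiar from projection constants of normed spaces [11, 13], and a variant of the frames in [4]. The minimax lower bound combines Huber's two-point argument with splicing of executions, a standard technique in distributed computing [5].

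**Paper organization.** Section 2 sets up the model. Section 3 states and proves the three theorems, Section 4 gives examples, and Section 5 concludes. The standard results that we use are stated in the Supplementary material.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, $\delta_w$ for the point mass at $w$, and $s_+=\max(s,0)$. We set $\operatorname{sign}(0)=0$ and abbreviate "almost surely" by a.s.

## 2 Model and Algorithm

Subsection 2.1 introduces the contamination model and the performance measures. Subsection 2.2 recalls the algorithm of [10], with a wider class of nonlinearities.

### 2.1 Problem model

The agents are the $N\ge2$ vertices of a graph $G=(V,E)$. Agent $i$ has neighborhood $\Omega_i$ and degree $d_i$. At time $t=0,1,\dots$, it holds an estimate $x_i^t\in\mathbb R^M$ and receives

$$z_i^t=h_i^\top\theta^*+n_i^t,\qquad \widehat x_{ij}^t=x_j^t-\xi_{ij}^t,\quad j\in\Omega_i. \tag{1}$$

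The arc $(i,j)$ thus points from $j$ to $i$. We allow $h_i=0$, which models a relay. For $v=(v_1,\dots,v_N)\in\mathbb R^{MN}$, let $Hv=(h_i^\top v_i)_{i\le N}$.

An *estimator* is any measurable rule that computes $x_i^t$ from the data received by agent $i$ before time $t$ and from a random seed, which the agents may share.

**Assumption 1. Network and observation model:** *$G$ is simple, undirected and connected, $\sum_i h_ih_i^\top$ is invertible, and $\ker H\ne\{0\}$.*

The last condition says that some agent cannot identify $\theta^*$ alone. It is automatic for $M\ge2$.

Fix a nominal law $\Phi$ on $\mathbb R^M$ that is invariant under $w\mapsto-w$. It need not have any moments.

**Assumption 2. $\varepsilon$-admissible noise:** *There is a filtration $(\mathcal F_t)$ such that the seed and all noises before time $t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$:*

1. *the variables $n_i^t$ and $\xi_{ij}^t$ are mutually independent;*
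2. *$n_i^t$ has a fixed law with zero mean and finite variance;*
3. *$\xi_{ij}^t$ has law $(1-\varepsilon)\Phi+\varepsilon Q_{ij}^t$, for some $\mathcal F_t$-measurable probability law $Q_{ij}^t$.*

For a given estimator, let $R(\varepsilon)$ be the least $r\in[0,\infty]$ such that

$$\limsup_{t\to\infty}\max_i\|x_i^t-\theta^*\|\le r\quad\text{a.s.} \tag{2}$$

for every $\theta^*$ and every $\varepsilon$-admissible noise. The *breakdown point* is $\varepsilon^*=\sup\{\varepsilon:R(\varepsilon)<\infty\}$, with $\sup\emptyset=0$.

### 2.2 The algorithm and technical assumptions

The nonlinear consensus+innovations estimator is

$$x_i^{t+1}=x_i^t-\alpha_t\Big(\frac ba\sum_{j\in\Omega_i}\Psi(x_i^t-x_j^t+\xi_{ij}^t)-h_i(z_i^t-h_i^\top x_i^t)\Big), \tag{3}$$

where $\alpha_t=a/(t+1)$, $a,b>0$, and $x^0$ is deterministic.

**Assumption 3. Nonlinearity:** *The map $\Psi:\mathbb R^M\to\mathbb R^M$ is Borel, odd and bounded, and its values span $\mathbb R^M$.*

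Such a map defines a norm,

$$\|v\|_\Psi=\sup_y v^\top\Psi(y).$$

We call $\Psi$ *saturating* if $y^\top\Psi(y)/\|y\|_\Psi\to1$ as $\|y\|\to\infty$.

We call $\Psi$ *component-wise* if it applies one odd, nondecreasing, bounded, nonzero function $\psi$ to every entry. Such a map is saturating, with $\|v\|_\Psi=\psi(\infty)\|v\|_1$. This covers all bounded nonlinearities of [10]. Euclidean clipping and normalization are also saturating.

## 3 Main results

Subsection 3.1 evaluates the breakdown point of (3), and Subsection 3.2 optimizes it. Subsection 3.3 treats arbitrary estimators.

### 3.1 Exact breakdown point

For $v\in\mathbb R^{MN}$, define

$$T(v)=\sum_{\{i,j\}\in E}\|v_i-v_j\|_\Psi,\qquad W(v)=\sum_i d_i\|v_i\|_\Psi,\qquad \chi=\min_{0\ne v\in\ker H}\frac{T(v)}{W(v)}. \tag{4}$$

If $T(v)=0$, all $v_i$ are equal, and then $Hv=0$ forces $v=0$. Hence $\chi>0$. Write $e_i^t=x_i^t-\theta^*$ and $e^t=(e_i^t)_{i\le N}$.

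**Theorem 1 (Breakdown point).** *Let Assumptions 1–3 hold, consider (3), and put $\varepsilon_0=\chi/(1+\chi)$.*

1. *If $\Psi$ is saturating and $\varepsilon<\varepsilon_0$, then $R(\varepsilon)<\infty$.*
2. *If $\varepsilon>\varepsilon_0$, then for every $\theta^*$ and $x^0$ some $\varepsilon$-admissible noise gives $\liminf_t\|e^t\|/\log t>0$ a.s.*
3. *If $\Psi$ is saturating and $\varepsilon>\varepsilon_0$, there are $v\in\mathbb R^{MN}$ and $c>0$ such that, for all large $L$, the constant outliers $Q_{ij}^t=\delta_{-Lv_i}$ give $\limsup_t\|e^t\|\ge cL$ a.s.*

*In particular, $\varepsilon^*\le\chi/(1+\chi)$, with equality for saturating $\Psi$.*

A vector $v\in\ker H$ is an error pattern that no agent can detect from its own observations. Outliers can push along $v$ on every arc, with total strength $\varepsilon W(v)$. Clean messages resist only where neighbors disagree, with strength at most $(1-\varepsilon)T(v)$. Part 3 shows that, for saturating $\Psi$, the threshold is the same for noise that is i.i.d. in time.

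**Setting up the proof.** As in [10], let $\varphi(y)=\int\Psi(y+w)\,d\Phi(w)$. This map is odd, and $|v^\top\varphi(y)|\le\|v\|_\Psi$.

If $\Psi$ is saturating, then for fixed $w$ the ratio $y^\top\Psi(y+w)/\|y\|_\Psi$ lies in $[-1,1]$ and tends to $1$ as $\|y\|\to\infty$. By dominated convergence,

$$y^\top\varphi(y)/\|y\|_\Psi\to1. \tag{5}$$

Put $S_t(v)=\sum_i\sum_{j\in\Omega_i}v_i^\top\Psi(e_i^t-e_j^t+\xi_{ij}^t)$. For $\mathcal F_t$-measurable $v$, pairing the two arcs of each link gives

$$\mathbb E[S_t(v)\mid\mathcal F_t]=(1-\varepsilon)\sum_{\{i,j\}\in E}(v_i-v_j)^\top\varphi(e_i^t-e_j^t)+\varepsilon\sum_i\sum_{j\in\Omega_i}\int v_i^\top\Psi(e_i^t-e_j^t+w)\,dQ_{ij}^t(w). \tag{6}$$

*Proof of Theorem 1.*

**Step 1: Below the threshold.** Choose $\lambda<1-\varepsilon$ with $\lambda\chi>\varepsilon$. The positive constants $c_0,\dots,c_4$ below do not depend on $\theta^*$ or on the outliers. By (5) and (6),

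$$\mathbb E[S_t(e^t)\mid\mathcal F_t]\ge\lambda T(e^t)-\varepsilon W(e^t)-c_0.$$

The function $\lambda T-\varepsilon W$ is Lipschitz, and on $\ker H$ it is at least $(\lambda\chi-\varepsilon)W$. The distance from $e$ to $\ker H$ is at most a constant times $\|He\|$. Therefore

$$\tfrac ba\big(\lambda T(e)-\varepsilon W(e)\big)\ge c_1\|e\|-c_2\|He\|.$$

Write (3) as $e^{t+1}=e^t-\alpha_tg^t$. Then

$$\mathbb E[(e^t)^\top g^t\mid\mathcal F_t]\ge\|He^t\|^2-c_2\|He^t\|+c_1\|e^t\|-\tfrac ba c_0\ge c_1\|e^t\|-c_3.$$

Also, $\mathbb E[\|g^t\|^2\mid\mathcal F_t]$ is at most a constant times $1+\|e^t\|^2$.

Let $\rho=2c_3/c_1$ and $U(e)=(\|e\|-\rho)_+^2$. This is the squared distance to a ball, so its gradient, $2\sqrt{U(e)}\,e/\|e\|$, is 2-Lipschitz. Hence

$$\mathbb E[U(e^{t+1})\mid\mathcal F_t]\le U(e^t)-c_1\alpha_t\sqrt{U(e^t)}+c_4\alpha_t^2\big(1+U(e^t)\big).$$

By Fact A1, a.s. $U(e^t)$ converges and $\sum_t\alpha_t\sqrt{U(e^t)}<\infty$. Since $\sum_t\alpha_t=\infty$, the limit is zero. Thus $R(\varepsilon)\le\rho$.

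**Step 2: Above the threshold.** Let $v$ attain the minimum in (4). Choose $\gamma\in(0,1)$ such that

$$\mu:=\varepsilon(1-\gamma)W(v)-(1-\varepsilon)T(v)>0.$$

Pick $y_i$ with $v_i^\top\Psi(y_i)\ge(1-\gamma)\|v_i\|_\Psi$, and let $Q_{ij}^t$ be the point mass at $-y_i-e_i^t+e_j^t$. Then (6) gives $\mathbb E[S_t(v)\mid\mathcal F_t]\le-\mu$.

Since $h_i^\top v_i=0$, the innovations drop out of $v^\top e^t$:

$$v^\top e^{t+1}=v^\top e^t-\frac b{t+1}S_t(v). \tag{7}$$

The variables $S_t(v)$ are uniformly bounded, so the martingale part of (7) converges a.s. Consequently $\liminf_t v^\top e^t/\log t\ge b\mu$.

**Step 3: Constant outliers.** Keep $v$ and $\gamma$. For $v_i\ne0$ and $y=Lv_i-e_i^t+e_j^t$, we have

$$Lv_i^\top\Psi(y)\ge y^\top\Psi(y)-\|e_i^t-e_j^t\|_\Psi.$$

By saturation, there is $c>0$ such that, for all large $L$, the right side is at least $(1-\gamma)L\|v_i\|_\Psi$ whenever $\|e^t\|\le cL$. At such times, $\mathbb E[S_t(v)\mid\mathcal F_t]\le-\mu$ again.

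On the event that $\|e^t\|\le cL$ eventually, (7) therefore gives $v^\top e^t\to\infty$ a.s. This event must have probability zero. □

**Remark 1.** Steps 2 and 3 use only that the innovation is parallel to $h_i$, and that the positive consensus step sizes are square summable but not summable. The bound $\varepsilon^*\le\chi/(1+\chi)$ thus also holds for the nonlinear innovations and step sizes of [18, 1].

### 3.2 The best breakdown point in dimension $M$

Fix $\Phi$. Let $\varepsilon_M$ be the supremum of the breakdown point of (3) over all $N$, graphs, observation vectors, gains and nonlinearities satisfying Assumptions 1 and 3. Let $\varepsilon_M^{\rm cw}$ be the same supremum over component-wise nonlinearities.

**Theorem 2 (Dimension barrier).** *For every $M\ge2$, we have $\varepsilon_M\le1/\sqrt{2M}$. As $M\to\infty$,*

$$\varepsilon_M=\frac{1+o(1)}{\sqrt{2M}},\qquad \varepsilon_M^{\rm cw}=\frac{1+o(1)}{\sqrt{\pi M}}.$$

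*These asymptotic values are attained on complete bipartite graphs with $O(M^{3/2})$ and $O(M^2)$ agents, respectively.*

Passing from the class of [10] to all maps in Assumption 3 therefore improves the optimum by the asymptotic factor $\sqrt{\pi/2}\approx1.25$, and by no more. This includes non-monotone maps that discard large inputs.

**Setting up the proof.** Definition (4) makes sense for any norm on $\mathbb R^M$. We bound $\chi$ from above by testing it on a random vector. The matching constructions use the following lemma.

**Lemma 1.** *Let $\nu$ be a norm on $\mathbb R^m$, and suppose that $g_1,\dots,g_n\in\mathbb R^m$ satisfy*

$$\max_k|g_k^\top y|\le\nu(y)\le\frac\Lambda n\sum_k|g_k^\top y|,\qquad y\in\mathbb R^m. \tag{8}$$

*Give $y=(y',y'')\in\mathbb R^{2m}$ either of the norms $\|y\|_\circ=\nu(y')+\nu(y'')$ or $\|y\|_\circ=\max\{\nu(y'),\nu(y'')\}$. On the complete bipartite graph with sides $V_1,V_2$ of size $n$, assign the observation vectors $(g_k,0)$ to $V_1$ and $(0,g_k)$ to $V_2$. Then $\chi\ge1/(2\Lambda+4)$.*

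*Proof.* Let $v\in\ker H$. Let $\Delta$, $\Delta'$ and $\Delta''$ be the averages over all links of $\|v_i-v_j\|_\circ$, $\nu(v_i'-v_j')$ and $\nu(v_i''-v_j'')$. Let $\bar v_1,\bar v_2$ be the averages of $v_i$ over the two sides.

For $j\in V_2$, (8) and the identities $g_i^\top v_i'=0$, $i\in V_1$, give

$$\nu(v_j')\le\frac\Lambda n\sum_{i\in V_1}|g_i^\top(v_j'-v_i')|\le\frac\Lambda n\sum_{i\in V_1}\nu(v_j'-v_i').$$

Thus $\nu(\bar v_2')\le\Lambda\Delta'$, and likewise $\nu(\bar v_1'')\le\Lambda\Delta''$. For either norm, the vector $\zeta=(\bar v_2',\bar v_1'')$ has $\|\zeta\|_\circ\le\Lambda\Delta$.

By convexity, $\|\bar v_2-\zeta\|_\circ\le\Delta$, and the average of $\|v_i-\bar v_2\|_\circ$ over $V_1$ is at most $\Delta$. So the average of $\|v_i\|_\circ$ over $V_1$ is at most $(\Lambda+2)\Delta$. The same holds for $V_2$. Hence $W(v)\le2n^2(\Lambda+2)\Delta$, while $T(v)=n^2\Delta$. □

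The conclusion persists in every dimension $2\le M\le2m$. Indeed, restricting the norm to the first $M$ coordinates and truncating the $h_i$ only shrinks the set over which (4) is minimized. Moreover, $\chi>0$ implies that $\sum_ih_ih_i^\top$ is invertible.

*Proof of Theorem 2.*

**Step 1: General upper bound.** Let $K$ be the closed convex hull of the range of $\Psi$, so that $\|v\|_\Psi=\max_{w\in K}v^\top w$. For invertible $A$, the substitution $(K,h_i,v_i)\mapsto(AK,Ah_i,A^{-\top}v_i)$ preserves $\chi$.

By Fact A2, we may therefore assume that $K$ lies in the Euclidean unit ball and contains a random unit vector $u$ with $\mathbb E[uu^\top]=I/M$. Then $u^\top y\le\|y\|_\Psi\le\|y\|$ for all $y$.

Let $\Pi_i$ be the orthogonal projector onto the span of $h_i$, and set $v_i=u-\Pi_iu$. Then $v\in\ker H$, and

$$\mathbb E\|v_i\|_\Psi\ge\mathbb E[u^\top v_i]\ge1-\frac1M,\qquad \mathbb E\|v_i-v_j\|_\Psi\le\sqrt{\frac{\operatorname{Tr}[(\Pi_i-\Pi_j)^2]}M}\le\sqrt{\frac2M}.$$

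Take expectations in $\chi W(v)\le T(v)$ and use $\sum_id_i=2|E|$. For $M\ge2$, this gives

$$1+\frac1\chi\ge1+\sqrt{2M}-\sqrt{2/M}\ge\sqrt{2M}.$$

Theorem 1 now yields $\varepsilon_M\le1/\sqrt{2M}$.

**Step 2: Component-wise upper bound.** We may take $\|\cdot\|_\Psi=\|\cdot\|_1$ and normalize each nonzero $h_i$ to Euclidean length one. Let $u$ be uniform on $\{-1,1\}^M$. Define $v_i=u-\Pi_iu-s_i$ as follows.

- If $\|h_i\|_\infty\le M^{-1/4}$, let $\Pi_i=h_ih_i^\top$ and $s_i=0$.
- Otherwise, let $\Pi_i=0$ and choose $\ell$ with $|[h_i]_\ell|>M^{-1/4}$. Let $s_i$ have entry $h_i^\top u/[h_i]_\ell$ in position $\ell$ and zeros elsewhere.

In both cases $h_i^\top v_i=0$, $\mathbb E\|s_i\|_1\le M^{1/4}$, and $\mathbb E\|v_i\|_1\ge\mathbb E[u^\top v_i]\ge M-1$.

The rows $w_\ell$ of $\Pi_i-\Pi_j$ satisfy $\sum_\ell\|w_\ell\|\le\sqrt{2M}$ by Cauchy–Schwarz. Since $\|h_i\|_1\le\sqrt M$, they also satisfy $\sum_\ell\|w_\ell\|_\infty\le2M^{1/4}$. Applying Fact A3 to each row,

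$$\mathbb E\|v_i-v_j\|_1\le2\sqrt{M/\pi}+4M^{1/4}.$$

As in Step 1, we conclude that

$$\varepsilon^*\le\chi\le\frac{\sqrt{M/\pi}+2M^{1/4}}{M-1}=\frac{1+o(1)}{\sqrt{\pi M}}.$$

**Step 3: Component-wise construction.** Let $m=\lceil M/2\rceil$ and let $g$ be uniform on $\{-1,1\}^m$. The function $f(y)=\mathbb E|g^\top y|$ is convex and invariant under permutations and sign changes. Averaging over these symmetries and using the central limit theorem,

$$f(y)\ge\frac{f(1,\dots,1)}m\|y\|_1=(1+o(1))\sqrt{\frac2{\pi m}}\,\|y\|_1.$$

By Fact A4 with $n=m^2$, there are sign vectors $g_1,\dots,g_n$ such that, for all $y$,

$$\frac1n\sum_k|g_k^\top y|\ge f(y)-\frac{2\|y\|}{\sqrt m}\ge\big(1-2\sqrt{3/m}\big)f(y).$$

Thus (8) holds with $\nu=\|\cdot\|_1$ and $\Lambda=(1+o(1))\sqrt{\pi m/2}$. Lemma 1 with the sum norm and Theorem 1 give $\varepsilon^*\ge1/(2\Lambda+5)=(1+o(1))/\sqrt{\pi M}$, for every component-wise $\Psi$.

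**Step 4: General construction.** Let $q$ be the least prime with $q\equiv3\pmod4$ and $2q^2\ge M$. By Fact A5, $q=(1+o(1))\sqrt{M/2}$, and a Hadamard matrix of order $q+1$ exists. Delete one of its columns. The resulting sign matrix $A$ satisfies $A^\top A=(q+1)I$, and distinct rows have inner product $\pm1$.

Index the coordinates of $\mathbb R^m$, $m=q^2$, by the points of the affine plane $\mathbb F_q^2$. For each of its $q(q+1)$ lines and each row of $A$, write that row on the points of the line, in an order fixed for that line, and put zeros elsewhere. This gives $n=q(q+1)^2$ vectors $g_k$.

Each point lies on $q+1$ lines, and two lines share at most one point. Hence

$$\sum_kg_kg_k^\top=(q+1)^2I,\qquad\|g_k\|^2=q,\qquad|g_k^\top g_l|\le1\quad(k\ne l).$$

From $(q+1)^2g_k^\top y=\sum_l(g_k^\top g_l)\,g_l^\top y$, we obtain

$$(q^2+q+1)\,|g_k^\top y|\le\sum_l|g_l^\top y|.$$

So (8) holds with $\nu(y)=\max_k|g_k^\top y|$ and $\Lambda=q+1$.

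Apply Lemma 1 with the maximum norm and restrict to $\mathbb R^M$. The resulting norm is $\|y\|_\circ=\max_i|h_i^\top y|$. Define

$$\Psi(y)=\operatorname{sign}(h_i^\top y)\,h_i,\qquad\text{where $i$ is the first index maximizing }|h_i^\top y|.$$

This map is odd and bounded, with $v^\top\Psi(y)\le\|v\|_\circ$ and $y^\top\Psi(y)=\|y\|_\circ$. Hence $\|\cdot\|_\Psi=\|\cdot\|_\circ$ and $\Psi$ is saturating. Theorem 1 gives $\varepsilon^*\ge1/(2q+7)=(1+o(1))/\sqrt{2M}$. □

### 3.3 Minimax error over all estimators

Let $R^*(\varepsilon)$ be the infimum of $R(\varepsilon)$ over all estimators of Subsection 2.1. These may depend on $G$, $H$, $\Phi$ and $\varepsilon$.

The *observability radius* $D$ is the least integer such that, for every agent, the vectors $h_j$ within graph distance $D$ of it span $\mathbb R^M$. Assumption 1 gives $1\le D<\infty$. Let $\Phi_1$ be the distribution function of the first entry under $\Phi$.

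**Theorem 3 (Minimax error).** *Let Assumptions 1 and 2 hold with $0<\varepsilon<1/2$. Suppose that $\Phi$ has a density $p(w)$ that is a nonincreasing function of $\|w\|$, and define $B=B(\varepsilon)$ by $\Phi_1(B)=\frac1{2(1-\varepsilon)}$. Then*

$$(1-2^{-D})B\le R^*(\varepsilon)\le B.$$

*If $M=1$, then $R^*(\varepsilon)=(1-2^{-D})B$.*

The factor $1-2^{-D}$ reflects a tradeoff at each hop. An agent can use the unspent part of its error allowance to exaggerate its message and offset the outliers. The less it knows, the less it can exaggerate, and the inherited uncertainty doubles from one hop to the next.

**Setting up the proof.** Splitting $\mathbb R^M$ along the hyperplane that bisects $x$ and $x'$ gives

$$\int\max\{p(x-y),p(x'-y)\}\,dy=2\Phi_1\big(\|x-x'\|/2\big)\le\frac1{1-\varepsilon}\quad\text{if }\|x-x'\|\le2B. \tag{9}$$

In this case, let $\mathcal K(x,x')$ be the law with density proportional to the integrand. Otherwise, let it have density $p(x-y)$. A message drawn from $\mathcal K(x,x')$ is always an admissible corruption of $x$. If $\|x-x'\|\le2B$, it is also an admissible corruption of $x'$. This is Huber's two-point construction [9].

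**Lemma 2.** *Let $\varepsilon>0$. Suppose that a noise process satisfies Assumption 2, except that part 3 fails for a random, a.s. finite, number of pairs (arc, time). Then (2) still holds with $r=R(\varepsilon)$.*

*Proof.* A failure at time $t$ is an $\mathcal F_t$-measurable event. At each failure, use an independent coin to replace the noise, with probability $1-\varepsilon$, by a fresh sample from $\Phi$. Add past coins and samples to the filtration. The modified noise is admissible.

Given the original process, with $k$ failures, no replacement occurs with probability $\varepsilon^k>0$. If (2) failed with positive probability for the original noise, it would therefore do so for an admissible noise. □

**Lemma 3.** *Let Assumption 2 hold, and suppose $(1-\varepsilon)\Phi\{w:w_\ell\le B'\}=\frac12+c$ with $c>0$. If agent $j$ holds its estimate constant during a prescribed block of $n$ steps, the median of the $\ell$-th entries received by a neighbor is within $B'$ of the transmitted entry, except with probability at most $2e^{-2c^2n}$.*

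*Proof.* Given the past, each of the events $[\xi_{ij}^t]_\ell\le B'$ and $[\xi_{ij}^t]_\ell\ge-B'$ has probability at least $\frac12+c$. By the Azuma–Hoeffding inequality, each occurs in more than half of the steps, except with probability at most $e^{-2c^2n}$. □

*Proof of Theorem 3.*

**Step 1: Coupled copies.** Fix an estimator and a number $r$ with $R(\varepsilon)<r<B$. For the lower bound, it suffices to show that $r\ge(1-2^{-D})B$.

By minimality of $D$, there are an agent $o$ and a unit vector $v$ such that $h_i^\top v=0$ whenever $\operatorname{dist}(i,o)<D$. Give agent $i$ the level

$$k(i)=(D-\operatorname{dist}(i,o))_+.$$

Levels of neighbors differ by at most one, and agents of positive level do not observe direction $v$. Put

$$\theta_m=2(B-r)\,m\,v,\qquad m=0,\dots,2^D-1.$$

Run $2^D$ copies of the estimator with the same seed and the same observation noises. Copy $m$ has parameter $\theta_m$ and estimates $x_i^t(m)$. Its message on arc $(i,j)$ is drawn from

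$$\mathcal K\big(x_j^t(m),\,x_j^t(m')\big).$$

Here $m'=m$ if $k(i)=k(j)$. Otherwise, $m'$ is $m$ with the binary digit of weight $2^{\min\{k(i),k(j)\}}$ flipped. Given the joint past, these draws are independent of each other and of the current observation noises.

Each copy has admissible noise with respect to the joint filtration. Hence, a.s.,

$$\|x_i^t(m)-\theta_m\|\le r\quad\text{for all $i,m$ and all large }t. \tag{10}$$

**Step 2: Splicing the copies.** Write $[m]_k=2^k\lfloor m/2^k\rfloor$. In *hybrid $m$*, agent $i$ takes its observations, incoming messages and estimates from copy $[m]_{k(i)}$.

This is an execution of the estimator with parameter $\theta_m$. Indeed, level-zero agents use copy $m$, and the other agents have identical observations in all copies. The link noise is defined by (1), and it satisfies Assumption 2 except possibly for part 3.

We claim that, a.s., part 3 holds on all arcs of hybrid $m$ for all large $t$. By Lemma 2, the claim implies that a.s.

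$$\|x_i^t([m]_{k(i)})-\theta_m\|\le r\quad\text{for all $i$ and all large }t. \tag{11}$$

We use induction on $m$. Hybrid $0$ is copy $0$. Let $m\ge1$ be an odd multiple of $2^s$. There are three kinds of arcs $(i,j)$.

- *Both levels are at most $s$.* Both agents use copy $m$, so part 3 holds at all times.
- *Both levels exceed $s$.* Since $[m]_k=[m-1]_k$ for $k>s$, the arc is the same as in hybrid $m-1$.
- *The levels are $s$ and $s+1$, in either order.* One agent uses copy $m$ and the other uses copy $m-2^s$. The message is drawn from $\mathcal K$ with arguments $x_j^t(m)$ and $x_j^t(m-2^s)$, in some order, and the sender's estimate in the hybrid is one of these.

In the third case, $[m-1]_{k(j)}=m-2^s$. Thus (10), together with (11) for $m-1$, gives for all large $t$

$$\|x_j^t(m)-x_j^t(m-2^s)\|\le2r+\|\theta_m-\theta_{m-1}\|=2B.$$

By (9), the message is then an admissible corruption of both arguments. This proves the claim.

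Agent $o$ has level $D$, so it uses copy $0$ in every hybrid. By (11), its estimate is eventually within $r$ of both $\theta_0$ and $\theta_{2^D-1}$. Therefore $2(B-r)(2^D-1)\le2r$, that is, $r\ge(1-2^{-D})B$.

**Step 3: Upper bound in every dimension.** Fix $B'>B$. The density of $\Phi_1$ is nonincreasing on $[0,\infty)$ and $\Phi_1(B)<1$. Hence $\Phi_1(B')>\Phi_1(B)$, and Lemma 3 applies.

Both constructions below run in phases $n=1,2,\dots$. Phase $n$ consists of a prescribed number $O(n^2)$ of blocks of length $n$. By Lemma 3 and the Borel–Cantelli lemma, a.s. all block medians are eventually within $B'$ of the transmitted values. Agent $i$ keeps a center $c_i^n$ throughout phase $n$, with $c_i^1=0$. Let $\mathcal T_n=n^{-1}\mathbb Z\cap[-n,n]$.

To send a bit $\sigma\in\{-1,1\}$, an agent outputs its center with the first entry shifted by $\sigma B''$ for one block, and by $-\sigma B''$ for the next, where $B''>B'$. In all late phases, the difference of the two medians has sign $\sigma$, whatever the center is.

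At the start of phase $n$, each agent rounds the sample mean of its observations to $\mathcal T_n$. The agents flood these $N$ numbers through the network, using $O(\log(n+1))$ bits each. Every agent takes the resulting least squares solution as its next center.

By the strong law of large numbers, all centers converge to $\theta^*$ a.s. Thus $R(\varepsilon)\le B''$, and letting $B',B''\downarrow B$ gives $R^*(\varepsilon)\le B$.

**Step 4: The scalar case.** Let $M=1$. The *depth* of an agent is its distance to $\{i:h_i\ne0\}$, and the largest depth is $D$. Each agent of positive depth selects a neighbor of smaller depth as its parent. Set

$$u_k=(2^k-1)2^{-D}B',\qquad r=u_D,\qquad\rho_k=r-u_k\in[0,B').$$

Phase $n$ has one block for each $\tau\in\mathcal T_n$. In that block, an agent $j$ of depth $k$ outputs

$$x_j^t=c_j^n+\rho_k\operatorname{sign}(c_j^n-\tau).$$

An agent of depth zero takes its sample mean divided by $h_j$ as its next center. Any other agent computes the median $m_\tau$ of its parent's messages in each block. Its next center is the least $\tau\in\mathcal T_n$ with $m_\tau\le\tau$, or $0$ if there is none.

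We show by induction that $\limsup_n|c_j^n-\theta^*|\le u_k$ a.s. at depth $k$. This holds for $k=0$. Suppose it holds for a parent $j$ of depth $k$. In every late phase,

$$m_\tau>\tau\ \text{ if }\ \tau<c_j^n-(B'-\rho_k),\qquad m_\tau<\tau\ \text{ if }\ \tau>c_j^n+(B'-\rho_k).$$

Since $c_j^n$ is bounded, the next center of a child is eventually within $B'-\rho_k+1/n$ of $c_j^n$. Its asymptotic error is therefore at most

$$u_k+B'-\rho_k=2u_k+2^{-D}B'=u_{k+1}.$$

Every output thus has asymptotic error at most $u_k+\rho_k=(1-2^{-D})B'$. Letting $B'\downarrow B$ completes the proof. □

**Remark 2.** Steps 1 and 2 need only that the integral in (9) is at most $1/(1-\varepsilon)$ for $\|x-x'\|\le2B$. By continuity of translation in $L^1$, this holds with some $B>0$ for every density. Thus, if $\Phi$ has a density and $\varepsilon>0$, no estimator is strongly consistent against all admissible noises. This conclusion uses adaptive outliers, the probability-one criterion (2), and the requirement that the message be the estimate.

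## 4 Analytical examples

**Example 1: Entry-wise observations.** Let $\Psi$ be component-wise, and let each agent observe at most one entry of $\theta^*$. Then $T$ and $W$ split over the entries. Replacing entries by their absolute values preserves $W$ and does not increase $T$.

Integrating over level sets shows that the minimum in (4) is attained by the indicator of a nonempty set $S$ of agents that all fail to observe some fixed entry. Theorem 1 becomes

$$\varepsilon^*=\frac12\min_S\frac{\text{number of links leaving }S}{\text{number of links with at least one end in }S}.$$

Take $M=1$ and a single observing agent. On the complete graph, $\varepsilon^*=1/N$. On a path with the observer at one end, $\varepsilon^*=1/(2N-2)$.

**Example 2: A heavy-tailed path.** For the density $p(w)=\frac{\beta-1}2(1+|w|)^{-\beta}$ used in [10],

$$B(\varepsilon)=\Big(\frac{1-\varepsilon}{1-2\varepsilon}\Big)^{1/(\beta-1)}-1.$$

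Take $\beta=2.05$, $\varepsilon=0.02$, and the path above with $N=40$. Since $0.02>1/78$, outliers can make (3) diverge for all gains and all nonlinearities in Assumption 3. Yet $R^*(0.02)=(1-2^{-39})B(0.02)<0.02$.

**Example 3: Medians before consensus.** Memory alone removes the barrier of Theorem 2, without any signaling. In phase $n$, let the agents hold their estimates for $n$ steps. Agent $i$ computes entry-wise medians $m_{ij}$ of the received messages and the sample mean $\bar z_i$ of all its observations. It then updates

$$x_i\leftarrow x_i-\gamma\Big(\sum_{j\in\Omega_i}(x_i-m_{ij})-h_i(\bar z_i-h_i^\top x_i)\Big).$$

Let $\mathcal L$ be the graph Laplacian. By Assumption 1, $\mathcal L\otimes I+H^\top H$ is positive definite. For small $\gamma>0$, the error recursion is therefore a contraction plus a perturbation.

For any $\varepsilon<1/2$, Lemma 3 applies to every entry with a large enough $B'$. The perturbation is then a.s. eventually bounded by a deterministic constant. So the breakdown point is at least $1/2$, on every network satisfying Assumption 1 and in every dimension.

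## 5 Conclusion

We determined how far nonlinear consensus+innovations estimation extends from symmetric noise to arbitrary link outliers. For saturating nonlinearities, the breakdown point is $\chi/(1+\chi)$. Its best asymptotic value is $1/\sqrt{\pi M}$ for component-wise maps and $1/\sqrt{2M}$ for general bounded odd maps common to all links. Estimators with memory tolerate every contamination level below $1/2$, but retain an error floor when the nominal noise has a density. For spherical unimodal noise, we found this floor exactly when $M=1$ and within the factor $1-2^{-D}$ otherwise. Its exact value for $M\ge2$ remains open.

## Supplementary material

### A. Standard results used in the proofs

**Fact A1** (Robbins–Siegmund [17]). Let $U_t,A_t,C_t,Z_t$ be nonnegative and adapted, with $\mathbb E[U_{t+1}\mid\mathcal F_t]\le(1+A_t)U_t+C_t-Z_t$ and $\sum_t(A_t+C_t)<\infty$ a.s. Then, a.s., $U_t$ converges and $\sum_tZ_t<\infty$.

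**Fact A2** (John [11]). Every origin-symmetric convex body in $\mathbb R^M$ has an invertible linear image $K$ inside the Euclidean unit ball for which some finitely supported random unit vector $u\in K$ satisfies $\mathbb E[uu^\top]=I/M$.

**Fact A3** (Mean central limit theorem [7]). For independent centered $X_k$ with total variance one, the Wasserstein-1 distance from $\sum_kX_k$ to a standard normal variable is at most $\sum_k\mathbb E|X_k|^3$. In particular, for $u$ uniform on $\{-1,1\}^M$,

$$\mathbb E|w^\top u|\le\sqrt{2/\pi}\,\|w\|+\|w\|_\infty.$$

**Fact A4** (Khintchine, symmetrization and contraction inequalities [14]). Let $g,g_1,\dots,g_n$ be independent and uniform on $\{-1,1\}^m$. Then $\mathbb E|g^\top y|\ge\|y\|/\sqrt3$, and

$$\mathbb E\sup_{\|y\|\le1}\Big(\mathbb E|g^\top y|-\frac1n\sum_k|g_k^\top y|\Big)\le2\,\mathbb E\Big\|\frac1n\sum_kg_k\Big\|\le2\sqrt{m/n}.$$

**Fact A5.** For every prime $q\equiv3\pmod4$, there is a sign matrix of order $q+1$ with orthogonal rows, that is, a Hadamard matrix [16]. By the prime number theorem for arithmetic progressions, the ratio of consecutive such primes tends to one.
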